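\documentclass[oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\DeclareMathOperator{\pr}{\mathbf{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bm}{\mathbf{m}}

\begin{document}

\title[The exact multivariate covering lemma]{The exact multivariate
covering lemma\\ for weakly typical sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The multivariate covering lemma says how large $k$ random codebooks must be
in order to contain a jointly typical tuple of codewords. For the weakly
typical set with tolerance $\delta$, the known sufficient and necessary
conditions differ by a multiple of $\delta$. We close this gap. For every
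$\delta>0$ and every joint density with finite entropies, we give a
single-letter function of the rates such that the covering probability tends
to one where the function is positive and to zero where it is negative. The
direct part requires only that the distinct codewords of any two tuples be
independent given the side information. Under the same assumption we find the
exact exponent of the covering probability. For fully independent codewords,
our function is also the doubly exponential decay rate of the conditional
failure probability, whenever it is below the smallest rate. Finally, we give
the second-order behavior on the boundary under a regularity condition that
holds for all nonsingular Gaussian distributions.
\end{abstract}

\maketitle

\section{Introduction}

Many coding schemes in network information theory begin with a search. An
encoder holds several independently generated codebooks, and perhaps some side
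information, and looks for one codeword in each so that the chosen words are
jointly typical for a dependent distribution. Covering lemmas say at which
rates this search succeeds. For continuous alphabets it is convenient to use
weak typicality \cite{CoverThomas}, which asks that the empirical entropy of
each group of variables be within a tolerance $\delta$ of the true entropy.

With one codebook, the search is that of rate-distortion theory. Its
asymptotics under an additive distortion constraint are well understood on
general alphabets; see Dembo and Kontoyiannis \cite{DK}. With two codebooks we
obtain the mutual covering lemma, which El Gamal and van der Meulen \cite{EM}
prove by the second moment method. The version with $k$ codebooks appears in
\cite{ElGamalKim} for strong typicality. Noorzad, Effros, and Langberg
\cite{NEL} prove it for weak typicality under a limited independence
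assumption. Let $R_S$ be the total rate of the codebooks in a nonempty set $S$,
and let $C_S$ be the classical threshold, recalled in
Section~\ref{sec:problem}. They show that covering succeeds if
$R_S>C_S+(8k-2|S|+10)\delta$ for all $S$, and only if
$R_S\geq C_S-2(|S|+1)\delta$ for all $S$.

The closest later work is that of Liu, Yassaee, and Verd\'u \cite{LYV}. For
fully independent codewords, their Lemma~6 shows that $R_S>C_S$ suffices.
Without side information, they also find the doubly exponential decay rate of
the failure probability for the \emph{worst} target set of a given probability
\cite[Theorem 1 and Remark 5]{LYV}. Their converse concerns that worst set. It
does not apply to the typical set, which can be covered at rates below $C_S$.

In this work we determine the threshold for the weakly typical set itself, for
every $\delta>0$ and under the independence assumption of \cite{NEL}. We also
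prove a strong converse and find two exact exponents
(Theorem~\ref{thm:main}). It follows that $R_S\geq C_S-(|S|+1)\delta$ is always
necessary, and that for almost every distribution on finite alphabets of size
at least two, this condition is sufficient up to $O(\delta^2)$
(Theorem~\ref{thm:small}). Theorem~\ref{thm:second} treats rates on the
boundary, under a regularity condition.

On finite alphabets, the threshold in Theorem~\ref{thm:main} can also be
reached by applying the strongly typical lemma to one joint type at a time. Our
proof uses no types, quantization, or exponential moments. It rests on one-shot
bounds whose ingredients are known. The upper bound uses the weighted count of
\cite{LYV}, with new weights, and Janson's argument \cite{Janson}. The lower
bound is phrased through measures that are spread in the sense of \cite{FKNP},
and it parallels the estimates for subgraph containment in
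\cite[Chapter 3]{JLR}. The strong converse is a change of measure argument in
the spirit of \cite{TW}. Its main step splices a hypothetical good selection
rule with a nearly optimal memoryless one, which keeps the distribution of the
side information exactly fixed.

\section{Problem Statement}\label{sec:problem}

Let $[k]=\{1,\dots,k\}$, and take all logarithms to be natural. Let
$\mathcal{U}_0,\dots,\mathcal{U}_{k+1}$ be standard Borel spaces with
$\sigma$-finite reference measures, and let $p(u_0,\dots,u_{k+1})$ be a
probability density on their product. We also write $p$ for the distribution.
Set $V=(U_0,U_{k+1})$, the side information, and $U=(U_1,\dots,U_k)$.

Throughout, $T$ ranges over the nonempty subsets of $\{0,\dots,k+1\}$. We
assume that the entropies are finite, meaning that each $\log p(U_T)$ is
integrable. Define
\[
  g_T(v,u)=-\log p(u_T)-H(U_T),\qquad \bg=(g_T)_T.
\]
The weakly typical set $A_\delta^{(n)}$ consists of the pairs $(v^n,u^n)$ for
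which every $\bg(v_i,u_i)$ is finite and
$\|\frac1n\sum_i\bg(v_i,u_i)\|_\infty\leq\delta$.

For $S\subseteq[k]$, let $q_S$ be the distribution of $(V,U_S)$ with density
$p(v)\prod_{j\in S}p(u_j|u_0)$. Codebook $j$ consists of the words
$U_j^n(1),\dots,U_j^n(M_j)$. For $\bm=(m_1,\dots,m_k)$, put
$U^n(\bm)=(U_j^n(m_j))_{j\in[k]}$. We consider three assumptions, of which the
first two are those of \cite{NEL}.
\begin{itemize}
\item[(I)] For all $\bm,\bm'$, the codewords with distinct indices in
$U^n(\bm)$ and $U^n(\bm')$ are mutually independent given $V^n$.
\item[(II)] For all $\bm$, the pair $(V^n,U^n(\bm))$ has distribution
$q_{[k]}^n$.
\item[(III)] All codewords are mutually independent given $V^n$.
\end{itemize}
Assumption (II) is always in force. We want to understand
\[
  \pi_n=\pr\big\{\exists\bm:(V^n,U^n(\bm))\in A_\delta^{(n)}\,\big|\,V^n\big\}
  \quad\text{and}\quad P_n=\E[\pi_n].
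\]
Write $M_S=\prod_{j\in S}M_j$, $M_{\min}=\min_jM_j$, $R_S=\sum_{j\in S}R_j$, and
\[
  C_S=\sum_{j\in S}H(U_j|U_0)-H(U_S|U_0,U_{k+1}).
\]

For a distribution $Q$ of $(V,U)$, let $Q_S$ be its marginal on $(V,U_S)$, and
let $D_S(Q)=D(Q_S\|q_S)$. Thus $D_S(p)=C_S$. Let $\cQ_\delta$ be the set of all
$Q$ such that $D_{[k]}(Q)<\infty$, $\bg$ is $Q$-integrable, and
$\|\E_Q\bg\|_\infty\leq\delta$. Let $\cQ^*_\delta$ consist of those
$Q\in\cQ_\delta$ under which $V$ has the same distribution as under $p$. Define
\begin{align*}
  \Gamma_\delta(R)&=\sup_{Q\in\cQ^*_\delta}\;
     \min_{\emptyset\neq S\subseteq[k]}\big(R_S-D_S(Q)\big),\\
  K_\delta(R)&=\inf_{Q\in\cQ_\delta}\;
     \max_{S\subseteq[k]}\big(D_S(Q)-R_S\big).
\end{align*}
The maximum in $K_\delta$ includes $S=\emptyset$, with $R_\emptyset=0$ and
$M_\emptyset=1$. We can now state the main result.

\begin{thm}[Exact Multivariate Covering Lemma]\label{thm:main}
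Fix $\delta>0$, and suppose that $\frac1n\log M_j\to R_j<\infty$ for all
$j\in[k]$.
\begin{itemize}
\item[(a)] If $\Gamma_\delta(R)<0$, then $P_n\to0$. If $\Gamma_\delta(R)>0$ and
Assumption (I) holds, then $P_n\to1$.
\item[(b)] Under Assumption (I), $-\frac1n\log P_n\to K_\delta(R)$.
\item[(c)] Under Assumption (III),
\[
  \frac1n\log\min\Big\{\log\frac1{1-\pi_n},\,M_{\min}\Big\}
  \to\Gamma_\delta(R)\quad\text{in probability.}
\]
\end{itemize}
\end{thm}

If $\Gamma_\delta(R)<\min_jR_j$, the term $M_{\min}$ in (c) may be dropped, so
that $1-\pi_n=\exp(-e^{n\Gamma_\delta(R)+o(n)})$ in probability. Some
restriction is needed, since for uniform $p$ the search never fails. Part (c)
is conditional on the side information; we do not determine the exponent of
$1-P_n$. For Gaussian $p$, the supremum defining $\Gamma_\delta$ is a concave
maximization over covariance matrices (Appendix~\ref{app:examples}).

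We next compare $\Gamma_\delta$ with the classical conditions. Let
$\tilde\bg=\bg-\E_p[\bg|V]$, and let $\cL$ be the smallest linear subspace that
contains $\tilde\bg$ almost surely under $p$. Every $x\in\cL$ has $x_T=0$ for
$T\subseteq\{0,k+1\}$. We call $p$ \emph{nondegenerate} if $\cL$ contains all
vectors with this property. On finite alphabets of size at least two, almost
every $p$ is nondegenerate (Appendix~\ref{app:examples}). Define
\begin{align*}
  \ell_S(x)&=x_{S\cup\{0,k+1\}}-x_{\{0,k+1\}}
     -\sum_{j\in S}\big(x_{\{0,j\}}-x_{\{0\}}\big),\\
  \Lambda_\delta(R)&=\max_{x\in\cL,\ \|x\|_\infty\leq\delta}\;
     \min_{\emptyset\neq S\subseteq[k]}\big(R_S-C_S+\ell_S(x)\big).
\end{align*}

\begin{thm}\label{thm:small}
We have $\Gamma_\delta\leq\Lambda_\delta$ for all $\delta>0$. There is a $B>0$,
depending only on $p$, such that $\Gamma_\delta\geq\Lambda_\delta-B^2\delta^2$
for $\delta\leq1/B$. In the setting of Theorem~\ref{thm:main}, $P_n\to0$ unless
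\[
  R_S\geq C_S-(|S|+1)\delta\quad\text{for all nonempty }S.
\]
Under Assumption (I), $P_n\to1$ if $R_S>C_S$ for all nonempty $S$. If in
addition $p$ is nondegenerate and $\delta\leq1/B$, it suffices that
\[
  R_S>C_S-(|S|+1)\delta+B^2\delta^2\quad\text{for all nonempty }S.
\]
\end{thm}

For example, take $k=2$, constant $V$, and a nonsingular Gaussian pair with
nonzero correlation. Then $g_{\{1\}}$, $g_{\{2\}}$, and $g_{\{1,2\}}$ are
linearly independent, so
\[
  \Gamma_\delta(R)=\min\{R_1,\,R_2,\,R_1+R_2-I(U_1;U_2)+3\delta\}-O(\delta^2).
\]
The worst-set exponent of \cite{LYV} is this minimum without the term
$3\delta$.

Our last result concerns the boundary $\Gamma_\delta(R)=0$. Fix $\delta\geq0$,
let the tolerance at blocklength $n$ be $\delta+d/\sqrt n>0$, and let
\[
  \log M_j=nR_j+b_j\sqrt n+o(\sqrt n).
\]
Suppose that $Q\in\cQ^*_\delta$ satisfies $D_S(Q)\leq R_S$ for all nonempty
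$S$. Then the functions
\begin{equation}\label{eq:list}
  g_T-\delta,\qquad -g_T-\delta,\qquad \log\frac{dQ_S}{dq_S}-R_S
  \quad(S\neq\emptyset)
\end{equation}
have nonpositive means under $Q$. Let $Y$ be the vector of those with mean
zero. Let $\beta$ be the vector whose corresponding entries are $d$, $d$, and
$b_S=\sum_{j\in S}b_j$, respectively. Let $\cL_Q$ be the smallest subspace that
contains $Y-\E_Q[Y|V]$ almost surely under $Q$. Define the closed polyhedron
\[
  \cC=\{w: w+y\leq\beta\text{ for some }y\in\cL_Q\},
\]
and define $\cC^\circ$ in the same way with all inequalities strict.

\begin{thm}\label{thm:second}
Suppose that Assumption (I) holds, that $Q$ and $p$ have the same null sets,
and that $\E_Q\|Y\|^2<\infty$. Let $W$ be a centered Gaussian vector with the
covariance of $\E_Q[Y|V]$. Then
\[
  \pr\{W\in\cC^\circ\}\leq\liminf_nP_n\leq\limsup_nP_n\leq\pr\{W\in\cC\}.
\]
If $t$ is added to $d$ and to every $b_j$, the two outer terms are equal for
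all but countably many $t$.
\end{thm}

For nonsingular Gaussian $p$, a suitable $Q$ exists whenever
$\Gamma_\delta(R)\geq0$ (Appendix~\ref{app:examples}). For any $p$ with
square-integrable $\bg$, we may take $Q=p$ when $\delta=0$ and $R_S\geq C_S$
for all $S$.

\section{The Lower Bound}\label{sec:lb}

In this section and the next, the side information is fixed. The words of
codebook $j$ have distribution $\mu_j$, each tuple $U(\bm)$ has distribution
$\mu_{[k]}$, where $\mu_S=\prod_{j\in S}\mu_j$, and $\cF$ is an arbitrary
measurable set of $k$-tuples. Let $\pi$ be the probability that $U(\bm)\in\cF$
for some $\bm$.

Call a measure $\nu$ on $\cF$ \emph{admissible} if its marginals satisfy
\begin{equation}\label{eq:adm}
  \nu_S\leq M_S\,\mu_S\quad\text{for all nonempty }S\subseteq[k],
\end{equation}
and write $|\nu|$ for its mass. We show that the failure probability $1-\pi$
can be small only if some admissible measure is heavy.

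First select the lexicographically first $\bm$ with $U(\bm)\in\cF$, if there is
one. Let $\nu(E)$ be the probability that a tuple is selected and lies in $E$.
The union bound over $(m_j)_{j\in S}$ gives (\ref{eq:adm}). Thus, with no
further assumption, we have an admissible measure with
\begin{equation}\label{eq:lb1}
  |\nu|=\pi.
\end{equation}

Now suppose that all codewords are independent, and let $J=-\log(1-\pi)$. We
construct an admissible measure with
\begin{equation}\label{eq:lb2}
  |\nu|\geq\frac{\min\{J,M_{\min}\}}{k\,2^{k+3}}.
\end{equation}
If $J<2$, then $\pi\geq J/3$ and (\ref{eq:lb1}) suffices. So let $J\geq2$.

Enlarge codebook $j$ to $2M_j$ independent words, and scan the index tuples in
lexicographic order. Select a tuple if its words form a point of $\cF$ and it
shares no index with a tuple selected earlier. Let $N$ be the number selected,
let $a=\E[N]$, and let $\nu'(E)$ be the expected number of selected tuples
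whose words lie in $E$. For nonempty $S$, each $(m_j)_{j\in S}$ occurs in at
most one selected tuple. Hence $\nu=2^{-k}\nu'$ is admissible, and
$|\nu|=2^{-k}a$. If $2a>M_{\min}$, we are done.

Otherwise, discard a uniformly random half of each enlarged codebook. What
remains has the distribution of the original codebooks. Every tuple in $\cF$
shares an index with a selected tuple, so the search fails if all selected
indices are discarded. When $N\leq M_{\min}$, this has conditional probability
\[
  \prod_{j=1}^k\binom{M_j}{N}\Big/\binom{2M_j}{N}\geq(2e)^{-kN}.
\]
By Markov's inequality, $\pr\{N\leq2a\}\geq1/2$. Therefore
$J\leq\log2+2ka\log(2e)\leq1+4ka$. Since $J\geq2$, we get $J\leq8ka$, which
proves (\ref{eq:lb2}).

Both measures are given by explicit rules. They therefore depend measurably on
the side information when $\cF$ and the $\mu_j$ do.

\section{The Upper Bound}\label{sec:ub}

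Let $\lambda\ll\mu_{[k]}$ be any probability distribution. For nonempty $S$,
define
\[
  \rho_S=\frac1{M_S}\frac{d\lambda_S}{d\mu_S},\qquad
  w=\frac{\mathbf{1}_\cF}{\sum_{S\neq\emptyset}\rho_S},\qquad
  \kappa=\E_\lambda[w],
\]
with $w=0$ where the denominator vanishes. Note that
$\kappa\leq\E_\lambda[1/\rho_{\{1\}}]\leq M_1$. We show that
\begin{align}
  1-\pi&\leq\frac1{1+\kappa}&&\text{under Assumption (I),}\label{eq:ub1}\\
  1-\pi&\leq e^{-\kappa}&&\text{under Assumption (III).}\label{eq:ub2}
\end{align}
We may assume that $\kappa>0$. Set $f=w\rho_{[k]}$ and
$Z=\sum_\bm f(U(\bm))$. Then $\E[Z]=\kappa$, and $Z=0$ whenever the search
fails. Define
\[
  f_S(u_S)=M_{S^c}\int f(u_S,u_{S^c})\,d\mu_{S^c}(u_{S^c})
  =\rho_S(u_S)\,\E_\lambda[w|U_S=u_S].
\]
By Jensen's inequality and the choice of $w$,
\begin{equation}\label{eq:delta}
  \Delta:=\sum_{S\neq\emptyset}M_S\int f_S^2\,d\mu_S
  =\sum_{S\neq\emptyset}\E_\lambda\big[\rho_S\,(\E_\lambda[w|U_S])^2\big]
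  \leq\E_\lambda\Big[w^2\sum_{S\neq\emptyset}\rho_S\Big]=\kappa.
\end{equation}
At most $M_SM_{S^c}^2$ pairs $(\bm,\bm')$ agree exactly on $S$. Under
Assumption (I), each of them contributes $M_{S^c}^{-2}\int f_S^2\,d\mu_S$ to
$\E[Z^2]$ if $S\neq\emptyset$, and the pairs with $S=\emptyset$ contribute at
most $\kappa^2$ in total. Thus $\E[Z^2]\leq\kappa^2+\kappa$, and the
Cauchy--Schwarz inequality gives
\[
  \pi\geq\pr\{Z>0\}\geq\frac{\kappa^2}{\kappa^2+\kappa}.
\]
This is (\ref{eq:ub1}). We derive (\ref{eq:ub2}) from (\ref{eq:delta}) in
Appendix~\ref{app:janson}.

We use these bounds through the following observation. If $E\subseteq\cF$ and
$\rho_S\leq e^{-\gamma}$ on $E$ for all nonempty $S$, then
\begin{equation}\label{eq:kappa}
  \kappa\geq\frac{e^\gamma\lambda(E)}{2^k-1}.
\end{equation}
Together with (\ref{eq:ub2}), this gives \cite[Lemma 6]{LYV} with $2^k-1$ in
place of $k2^k$.

\section{The Asymptotic Result}\label{sec:asymp}

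We now prove Theorem~\ref{thm:main}. We apply the preceding bounds given
$V^n=v^n$, with $\mu_j=\prod_ip(\cdot|u_{0i})$ and
$\cF=\{u^n:(v^n,u^n)\in A_\delta^{(n)}\}$. Write $\Gamma=\Gamma_\delta(R)$ and
\[
  \Phi(Q)=\min_{S\neq\emptyset}\big(R_S-D_S(Q)\big).
\]
Since $p\in\cQ_0^*$, both $\Gamma_\delta(R)$ and $K_\delta(R)$ are finite, and
$\Gamma\leq\min_jR_j$. By convexity of relative entropy, they are respectively
concave and convex in $\delta$. Hence both are continuous in $\delta>0$.

For a distribution $P$ of $(V^n,U^n)$, let $\bar P$ be the average of its $n$
single-letter marginals. Relative entropy with respect to a product measure is
superadditive, so
\begin{equation}\label{eq:single}
  nD_S(\bar P)\leq D(P_S\|q_S^n).
\end{equation}

We begin with the direct part. Fix $\epsilon>0$. By continuity, there are
$\delta'<\delta$ and $Q\in\cQ^*_{\delta'}$ with $\Phi(Q)>\Gamma-\epsilon$. Let
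$E_n$ be the set of pairs in $A_\delta^{(n)}$ such that
\[
  \frac{dQ_S^n}{dq_S^n}\leq M_S\,e^{-n(\Gamma-\epsilon)}
  \quad\text{for all nonempty }S.
\]
The weak law of large numbers gives $Q^n(E_n)\to1$, so $Q^n(E_n|V^n)\to1$ in
probability. Take $\lambda=Q^n(\cdot|v^n)$. As $Q$ has the correct
$V$-marginal, $M_S\rho_S=dQ_S^n/dq_S^n$. By (\ref{eq:kappa}),
\begin{equation}\label{eq:direct}
  \pr\big\{\kappa\geq2^{-k-1}e^{n(\Gamma-\epsilon)}\big\}\to1.
\end{equation}
With (\ref{eq:ub1}) this proves the direct part of (a), and with
(\ref{eq:ub2}) it proves the lower bound in (c).

For the converse, let $\nu_n(\cdot|v^n)$ be admissible measures that depend
measurably on $v^n$, with masses $\tau_n(v^n)$. We claim that for every
$\eta>0$,
\begin{equation}\label{eq:claim}
  \pr\big\{\tau_n(V^n)>e^{n(\Gamma+\eta)}\big\}\to0.
\end{equation}
Given the claim, (\ref{eq:lb1}) yields the converse in (a), and (\ref{eq:lb2})
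yields the upper bound in (c).

Suppose that the probability in (\ref{eq:claim}) is at least $2a>0$ along a
subsequence. For each such $n$, restrict $\nu_n$ to the sequences with
$\max_i\|\bg(v_i,u_i)\|_\infty\leq c_n$. This preserves admissibility. By
monotone convergence, we can choose $c_n$ so large that for the restricted
measure, the set
\[
  G_n=\{v^n:\tau_n(v^n)>e^{n(\Gamma+\eta)}\}
\]
has probability $a_n\geq a$. Choose $Q\in\cQ^*_\delta$ with
$\Phi(Q)\geq\Gamma-a\eta/2$. Define a distribution $P^{(n)}$ by drawing $V^n$
according to $p$ and then drawing $U^n$ from
\[
  \begin{cases}
    \nu_n(\cdot|V^n)/\tau_n(V^n)&\text{if }V^n\in G_n,\\
    Q^n(\cdot|V^n)&\text{otherwise.}
  \end{cases}
\]
Let $\bar P^{(n)}$ be its single-letter average. It has exactly the $V$-marginal
of $p$. Moreover, $\bg$ is integrable under it, because $\bg$ is bounded in the
first case and $Q$-integrable in the second.

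We now use the law of large numbers in $L^1$. If $h$ is $Q$-integrable, then
\begin{equation}\label{eq:L1}
  \E_{Q^n}\Big[\mathbf{1}\{V^n\notin G_n\}\,\frac1n\sum_{i=1}^nh(V_i,U_i)\Big]
  =(1-a_n)\E_Q[h]+o(1),
\end{equation}
whatever the sets $G_n$ are. On $G_n$, the pair $(V^n,U^n)$ is typical. So
(\ref{eq:L1}) with $h=g_T$ gives
\[
  \|\E_{\bar P^{(n)}}\bg\|_\infty\leq a_n\delta+(1-a_n)\delta+o(1)=\delta+o(1).
\]
On $G_n$, the conditional density of $U_S^n$ with respect to $\mu_S$ is at most
$M_S/\tau_n$, by (\ref{eq:adm}). Off $G_n$, we apply (\ref{eq:L1}) with
$h=\log(dQ_S/dq_S)$. By (\ref{eq:single}), for every nonempty $S$,
\begin{align*}
  D_S(\bar P^{(n)})&\leq a_n(R_S-\Gamma-\eta)+(1-a_n)D_S(Q)+o(1)\\
  &\leq R_S-\Gamma-a\eta/2+o(1).
\end{align*}
Hence $\bar P^{(n)}\in\cQ^*_{\delta+o(1)}$ and
$\Phi(\bar P^{(n)})\geq\Gamma+a\eta/2-o(1)$. This contradicts the continuity of
$\Gamma_\delta(R)$ in $\delta$ and proves (\ref{eq:claim}).

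It remains to prove (b). Suppose that $P_n>0$, and average the measure in
(\ref{eq:lb1}) over $V^n$. We obtain a measure of mass $P_n$ on
$A_\delta^{(n)}$ whose $(V^n,U_S^n)$-marginal is at most $M_Sq_S^n$ for every
$S\subseteq[k]$, including $S=\emptyset$. Restrict it to a set on which all
$\bg(v_i,u_i)$ are bounded, keeping at least half the mass, and normalize it to
a distribution $P$. Then $\bar P\in\cQ_\delta$, and (\ref{eq:single}) gives
$nD_S(\bar P)\leq\log(2M_S/P_n)$ for all $S$. Therefore
$P_n\leq e^{-nK_\delta(R)+o(n)}$.

For the reverse inequality, fix $\theta>K_\delta(R)$. By continuity, there are
$\delta'<\delta$ and $Q\in\cQ_{\delta'}$ with $D_S(Q)-R_S<\theta$ for all
$S\subseteq[k]$. Now let $E_n$ be the set of typical pairs with
$dQ_S^n/dq_S^n\leq M_Se^{n\theta}$ for all $S\subseteq[k]$, so that
$Q^n(E_n)\to1$. Put $L(v^n)=dQ^n_\emptyset/dq^n_\emptyset$. When $L>0$, the
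choice $\lambda=Q^n(\cdot|v^n)$ gives $\rho_S\leq e^{n\theta}/L$ on $E_n$. By
(\ref{eq:kappa}),
\[
  \kappa\geq2^{-k}e^{-n\theta}L(v^n)\,Q^n(E_n|v^n).
\]
The right side is at most one, by the condition for $S=\emptyset$. So by
(\ref{eq:ub1}), $\pi_n$ is at least half of the right side. Averaging over
$V^n$ gives $P_n\geq2^{-k-1}e^{-n\theta}Q^n(E_n)$, which completes the proof.

\section{Small Tolerances}\label{sec:small}

We prove Theorem~\ref{thm:small}. Expanding the densities shows that, where
$\bg$ is finite,
\[
  \log\frac{p(v,u_S)}{p(v)\prod_{j\in S}p(u_j|u_0)}=C_S-\ell_S(\bg(v,u)).
\]
Let $Q\in\cQ^*_\delta$. Then $Q$ has a density, and $p(v,u)>0$ almost surely
under $Q$ because $\bg$ is $Q$-integrable. Thus $Q\ll p$, and with
$x=\E_Q\bg$,
\begin{equation}\label{eq:decomp}
  D_S(Q)=D(Q_S\|p_S)+C_S-\ell_S(x).
\end{equation}
Since $Q$ and $p$ have the same $V$-marginal and $\E_p\bg=0$, we have
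$x=\E_Q\tilde\bg\in\cL$. Dropping the first term of (\ref{eq:decomp}) gives
$\Gamma_\delta\leq\Lambda_\delta$.

Next consider the linear map $h\mapsto\E_p[h\tilde\bg]$ from bounded measurable
functions to $\cL$. A vector of $\cL$ orthogonal to its image is orthogonal to
$\tilde\bg$ almost surely, and so is zero. The map is therefore onto. Replacing
$h$ by $h-\E_p[h|V]$ does not change its value. Choosing preimages of a basis,
we obtain $B>0$ and functions $h_x$, for $x\in\cL$, with
\[
  \E_p[h_x|V]=0,\qquad\E_p[h_x\bg]=x,\qquad|h_x|\leq B\|x\|_\infty.
\]
If $\|x\|_\infty\leq\delta\leq1/B$, then $Q=(1+h_x)p$ belongs to $\cQ^*_\delta$
and has $\E_Q\bg=x$. Moreover,
\[
  D(Q_S\|p_S)\leq D(Q\|p)\leq\E_p[h_x^2]\leq B^2\delta^2.
\]
By (\ref{eq:decomp}), $\Gamma_\delta\geq\Lambda_\delta-B^2\delta^2$.

Finally, for $x\in\cL$ with $\|x\|_\infty\leq\delta$,
\[
  \ell_S(x)=x_{S\cup\{0,k+1\}}-\sum_{j\in S}x_{\{0,j\}}\leq(|S|+1)\delta.
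\]
If $p$ is nondegenerate, equality holds for all nonempty $S$ at once when
$x_{S\cup\{0,k+1\}}=\delta$ and $x_{\{0,j\}}=-\delta$. Also
$\Gamma_\delta(R)\geq\Phi(p)=\min_{S\neq\emptyset}(R_S-C_S)$. The three rate
conditions now follow from Theorem~\ref{thm:main}(a).

\section{The Boundary}\label{sec:boundary}

We prove Theorem~\ref{thm:second}. If $Y$ is empty, both bounds are read as
one, and the direct argument below applies with the conditions on $Y$ omitted.
Put
\[
  X_n=\frac1{\sqrt n}\sum_{i=1}^nY(v_i,u_i),\qquad
  W_n=\frac1{\sqrt n}\sum_{i=1}^n\E_Q[Y|V=v_i].
\]
By the central limit theorem, $W_n$ converges to $W$ in distribution. A scalar
added to a vector is added to each entry.

We first prove the upper bound. Fix $\epsilon>0$. By Markov's inequality and
the union bound, with probability at least $1-2^ke^{-\epsilon\sqrt n}$ every
tuple of codewords satisfies
\[
  \frac{dQ_S^n}{dq_S^n}\leq M_S\,e^{\epsilon\sqrt n}
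  \quad\text{for all nonempty }S.
\]
For large $n$, a typical tuple with this property has
$X_n\leq\beta+2\epsilon$. The set where $Y-\E_Q[Y|V]\notin\cL_Q$ is null for
$Q$, and hence for $p$. Its intersection with $\{p(v,u)>0\}$ is thus null for
$q_{[k]}$. Every letter of a typical tuple has positive density, so almost
surely every typical tuple has $X_n-W_n\in\cL_Q$. Consequently
\[
  P_n\leq\pr\{W_n\in\cC+2\epsilon\}+2^ke^{-\epsilon\sqrt n}.
\]
As $\cC$ is closed, letting $n\to\infty$ and then $\epsilon\to0$ gives the
upper bound.

For the lower bound, fix $y\in\cL_Q$ and $\epsilon>0$, and let
$O=\{w:w+y<\beta-2\epsilon\}$. Take $\lambda=Q^n(\cdot|v^n)$, under which
$X_n-W_n$ is a normalized sum of independent centered vectors. For almost every
sequence $v_1,v_2,\dots$, the strong law of large numbers shows that their
average covariance converges to the covariance of $Y-\E_Q[Y|V]$, and that
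Lindeberg's condition holds. So $X_n-W_n$ converges under $\lambda$ to a
Gaussian distribution with support $\cL_Q$. In particular, the event
$\|X_n-W_n-y\|_\infty<\epsilon$ has $\lambda$-probability at least some
constant $c>0$ for all large $n$.

By the weak law of large numbers, the $\lambda$-probability that each function
in (\ref{eq:list}) with negative mean has empirical average below half its mean
tends to one in probability. Suppose that both events occur and $W_n\in O$.
Then $X_n<\beta-\epsilon$. For large $n$, the tuple is therefore typical and
$\rho_S\leq e^{-\epsilon\sqrt n/2}$ for all nonempty $S$. By (\ref{eq:kappa})
and (\ref{eq:ub1}),
\[
  \E\big[(1-\pi_n)\mathbf{1}\{W_n\in O\}\big]\to0.
\]
Hence $\liminf_nP_n\geq\pr\{W\in O'\}$ for every finite union $O'$ of such open
sets. Since $\cC^\circ$ is a countable union of them, the lower bound follows.

Finally, write $\cC_t$ and $\cC_t^\circ$ for the sets obtained after adding $t$
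to $d$ and to every $b_j$. For $t<t'$ we have $\cC_t\subseteq\cC_{t'}^\circ$.
The sets $\cC_t\setminus\cC_t^\circ$ are thus disjoint, and only countably many
of them have positive probability.

\appendix

\section{Janson's Inequality}\label{app:janson}

We prove (\ref{eq:ub2}) by adapting the argument of \cite{Janson}. Given all
codebooks except the $j$th, the search fails exactly when codebook $j$ misses a
certain set, say of $\mu_j$-measure $s$. This has probability
$(1-s)^{M_j}\leq e^{-sM_j}$. So replacing codebook $j$ by a Poisson process of
intensity $M_j\mu_j$ can only increase the failure probability. We make this
replacement for each $j$ in turn, and let $Z$ be the sum of $f$ over all tuples
of the resulting codebooks.

We use two facts about a Poisson process $\omega$ with finite intensity measure
$\mu$ \cite[Theorems 4.1 and 20.4]{LP}. The Mecke formula states that
\[
  \E\sum_{x\in\omega}h(x,\omega)=\int\E[h(x,\omega+\delta_x)]\,d\mu(x)
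\]
for measurable $h\geq0$. The Harris inequality states that two bounded
decreasing functions of $\omega$ have nonnegative covariance.

Let $\xi_u\geq0$ be the increase in $Z$ when $u_j$ is added to codebook $j$ for
every $j$. It is an increasing function of the codebooks, with
$\E[\xi_u]=\sum_{S\neq\emptyset}f_S(u_S)$. Let
$\sigma=fM_{[k]}\mu_{[k]}$, so that $|\sigma|=\kappa$ and
$\int\E[\xi_u]\,d\sigma(u)=\Delta$. Put $\phi(t)=\E[e^{-tZ}]$. Applying the
Mecke formula to each codebook, and then the inequalities of Harris and Jensen,
we get
\[
  -\phi'(t)=\int\E\big[e^{-tZ}e^{-t\xi_u}\big]\,d\sigma(u)
  \geq\phi(t)\int e^{-t\E[\xi_u]}\,d\sigma(u).
\]
Divide by $\phi(t)$ and integrate over $t>0$. By the Cauchy--Schwarz inequality
and (\ref{eq:delta}),
\[
  -\log\pr\{Z=0\}\geq\int\frac{d\sigma(u)}{\E[\xi_u]}
  \geq\frac{\kappa^2}{\Delta}\geq\kappa.
\]

\section{Finite Alphabets and Gaussian Distributions}\label{app:examples}

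Suppose first that all $k+2$ alphabets are finite and have at least two
letters. Fix two letters in each. For a function $h$ on the product, let
$\nabla_Th$ be the alternating sum of $h$ over the $2^{|T|}$ choices of these
letters in the coordinates of $T$, with the other coordinates held at their
first letter. Then $\nabla_Th=0$ if $h$ does not depend on some coordinate in
$T$. On the open probability simplex, $\nabla_Tg_T$ is a real analytic function
of $p$. It is unbounded, and hence nonzero for Lebesgue almost every $p$.

Take a positive $p$ for which $\nabla_Tg_T\neq0$ for all $T$. Suppose that
$\sum_Ta_T\tilde g_T=0$, where the sum runs over the sets $T$ that meet $[k]$
and not all $a_T$ vanish. Choose an inclusion-maximal $T$ with $a_T\neq0$. The
operator $\nabla_T$ annihilates every function of $V$ and every other term of
the sum. This leaves $a_T\nabla_Tg_T=0$, a contradiction. Thus $p$ is
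nondegenerate.

Now let $p$ be a nonsingular Gaussian distribution, which we may take to be
centered. We allow $U_0$ or $U_{k+1}$ to be absent. Each $g_T$ is then a
positive definite quadratic form in $u_T$ minus a constant. Any
$Q\in\cQ^*_\delta$ therefore has a finite second moment matrix, which is
nonsingular because $Q$ has a density. Let $Q'$ be the centered Gaussian
distribution with this matrix as its covariance. It has the same $V$-marginal
and the same mean of $\bg$ as $Q$. Since $q_S$ is a centered Gaussian
distribution,
\[
  D_S(Q)=D(Q_S\|Q'_S)+D_S(Q')\geq D_S(Q').
\]
Hence the supremum defining $\Gamma_\delta$ may be restricted to centered
Gaussian distributions.

The constraints are linear in the covariance matrix and define a compact set of
positive semidefinite matrices. The function $\Phi$ is concave and continuous on
the nonsingular ones, and it tends to $-\infty$ as the determinant tends to
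zero. So the supremum is attained by a nonsingular Gaussian $Q$. This $Q$ has
the same null sets as $p$, and all the functions in (\ref{eq:list}) are
quadratic polynomials. If $\Gamma_\delta(R)\geq0$, it therefore satisfies the
hypotheses of Theorem~\ref{thm:second}.

\begin{thebibliography}{99}

\bibitem{CoverThomas}
T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed.,
Wiley, 2006.

\bibitem{DK}
A. Dembo and I. Kontoyiannis, \emph{Source coding, large deviations, and
approximate pattern matching}, IEEE Trans. Inf. Theory \textbf{48} (2002),
1590--1615.

\bibitem{ElGamalKim}
A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}, Cambridge
University Press, 2011.

\bibitem{EM}
A. El Gamal and E. C. van der Meulen, \emph{A proof of Marton's coding theorem
for the discrete memoryless broadcast channel}, IEEE Trans. Inf. Theory
\textbf{27} (1981), 120--122.

\bibitem{FKNP}
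K. Frankston, J. Kahn, B. Narayanan, and J. Park, \emph{Thresholds versus
fractional expectation-thresholds}, Ann. of Math. \textbf{194} (2021),
475--495.

\bibitem{Janson}
S. Janson, \emph{Poisson approximation for large deviations}, Random Structures
Algorithms \textbf{1} (1990), 221--229.

\bibitem{JLR}
S. Janson, T. {\L}uczak, and A. Ruci\'nski, \emph{Random Graphs}, Wiley, 2000.

\bibitem{LP}
G. Last and M. Penrose, \emph{Lectures on the Poisson Process}, Cambridge
University Press, 2017.

\bibitem{LYV}
J. Liu, M. H. Yassaee, and S. Verd\'u, \emph{Sharp bounds for mutual covering},
IEEE Trans. Inf. Theory \textbf{65} (2019), 8067--8083. Numbering follows
arXiv:1901.00179.

\bibitem{NEL}
P. Noorzad, M. Effros, and M. Langberg, \emph{The multivariate covering lemma
and its converse}, arXiv:1508.03349, 2015.

\bibitem{TW}
H. Tyagi and S. Watanabe, \emph{Strong converse using change of measure
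arguments}, IEEE Trans. Inf. Theory \textbf{66} (2020), 689--703.

\end{thebibliography}

\end{document}
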